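# An Exchange Rate Between Pretraining Tokens and Context Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian meta-learning, a token from the current document carries information about both the shared parameters and the current task. A token from another document helps only through the shared parameters. Is one long document therefore always easier to predict than a corpus of short ones, and if not, how much longer must it be? We study documents of conditionally iid tokens whose probabilities vary across tasks by a factor of at most $B$. We prove that one document of $O(B^2/\ln B)\cdot MT$ tokens has Bayesian error no larger than $M$ documents of length $T$. The inequality has no error term, and the factor does not depend on the vocabulary, the prior, $M$ or $T$. A factor of order $B/\ln B$ is necessary. No finite factor suffices if either the bound $B$ or conditional independence is dropped, even with three symbols.

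## 1 Introduction

Jeon, Lee, Lei and Van Roy (2024) study the optimal average log-loss $\mathbb L_{M,T}$ on $M$ documents of length $T$. Document $m$ is generated from parameters $\theta_m$, which are iid given meta parameters $\psi$. Their decomposition of this loss bounds its reducible part by
$$\frac{\mathbb H(\psi)}{MT}+\frac{\mathbb H(\theta_m|\psi)}{T}.$$
At a fixed token budget $MT$, the first term ignores how tokens are divided among documents, and the second favors long documents. This suggests that $\mathbb L_{1,MT}\le\mathbb L_{M,T}$, so that learning entirely in context is the best use of a token budget.

This inequality is false, and a document can be far longer than a corpus while remaining harder to predict. We therefore ask for the *exchange rate*: the least $\rho$ such that
$$n\ge\rho MT\quad\Longrightarrow\quad \mathbb L_{1,n}\le\mathbb L_{M,T}.$$

Let $\rho^*(B)$ be the worst exchange rate over all $M,T$, all finite vocabularies and all priors, when tokens are iid given their task and each token probability varies by a factor of at most $B$ across tasks. It is not evident that $\rho^*(B)$ is finite. We show that for $B\ge3$,
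$$\frac{B}{640\ln B}\ \le\ \rho^*(B)\ \le\ O\!\left(\frac{B^2}{\ln B}\right).$$
The exchange rate is thus governed by the range of the logits, whatever the size of the model. We do not close the gap between the two exponents.

Section 3 treats a single document and characterizes its learning curve, up to a rescaling of its length, by a variational problem. Section 4 uses this to prove the main result (Theorem 4.4), shows that its hypotheses are needed, and applies it to transformers and in-context learning. The longer proofs are in the appendix.

## 2 Related Works

**In-context Learning.** Xie et al. (2022) modeled in-context learning as Bayesian inference, and we use the formulation of Jeon et al. (2024). Their rate-distortion argument, with the corpus as the compression, gives $\mathbb L_{1,n}\le\mathbb L_{M,T}+MT\ln(B)/n$ in our setting. The last term can exceed everything that either learner gains from its data, so this yields no finite exchange rate. Uzunoglu et al. (2026) study context length at a fixed token budget empirically.

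**Concavity of Mutual Information.** The closest work is by Kireeva and Mourrat (2023). Suppose a signal $S$ can be observed through $a$ channels. Let $Y_j$ be one output of channel $j$, and let $D_j$ consist of $n$ outputs, all conditionally independent given $S$. They ask, for $a=n=2$, whether
$$\frac1n\sum_{j=1}^a\mathbb I(S;D_j)\le\mathbb I(S;Y_1,\dots,Y_a).\tag{1}$$
They deduce this for Gaussian channels from concavity in the signal-to-noise ratios (Payaró and Palomar, 2009). They also show that it fails for Bernoulli channels, even with likelihood ratios near $1$. Theorem 4.4 proves (1) for every $a$ and all finite-output channels with likelihood ratios at most $B$, once $n/a$ exceeds a constant depending only on $B$. Theorem 4.6 strengthens their negative result: without a bound on the ratios, no value of $n$ restores (1).

**Techniques.** Posterior replicas (Nishimori, 2001), second-moment overlaps (Ingster and Suslina, 2003) and matrix scaling (Sinkhorn, 1964) are standard. The second inequality of Theorem 3.3 is a converse to the second moment method. An earlier converse, giving polynomial moments of the overlap for Gaussian shifts, is due to Shamov (2016). Lemma A.1 is a discrete substitute for the subharmonicity of $\ln|F|$ in the space of Bargmann (1961). Conditioning on a variable of low information to expose near-product structure follows the approach of Austin (2018).

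## 3 Learning from a Single Document

### 3.1 Tasks, Readings and Replicas

A *task* $\theta$ is a random pmf on a finite vocabulary. Let $\Theta=(\theta_1,\dots,\theta_a)$ be a list of tasks with an arbitrary joint law. A *reading* is a vector $Y=(Y_1,\dots,Y_a)$ whose entries are independent given $\Theta$, with $Y_j\sim\theta_j$. Tokens or readings are *fresh* if they are independent of all other variables given $\Theta$.

A *replica* $\Theta'$ is drawn from the posterior of $\Theta$ given $Y$, using independent randomness. Thus $(Y,\Theta')$ has the same law as $(Y,\Theta)$.

The total correlation of $Y$ is $\mathrm{TC}(Y)=\sum_j\mathbb H(Y_j)-\mathbb H(Y)$. It is the cumulative log-loss that the Bayesian predictor saves by using past tokens. For a document $X_{1:n}$ drawn iid from $\theta$, write
$$G_n(\theta)=n\mathbb H(X_1)-\mathbb H(X_{1:n}).$$
Since $\mathbb H(X_{t+1}|X_{1:t})$ is nonincreasing in $t$, the ratio $G_n(\theta)/n$ is nondecreasing in $n$.

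For pmfs $p,p',q$, let $\langle p,p'\rangle_q=\sum_xp(x)p'(x)/q(x)$, summed over the support of $q$.

**Lemma 3.1 (replica bound).** *Let $q_1,\dots,q_a$ be random pmfs, jointly independent of $(Y,\Theta')$ given $\Theta$, with $\theta_j\le Bq_j$ for some finite $B$. Then*
$$\mathbb I(\Theta;\Theta')\le\mathbb H(Y)+\sum_{j=1}^a\mathbb E\left[\ln q_j(Y_j)+\ln\langle\theta_j,\theta_j'\rangle_{q_j}\right].$$

*Proof.* Let $P$ be the pmf of $Y$, and let $P_\Theta=\bigotimes_j\theta_j$ and $Q=\bigotimes_jq_j$. The density of $(\Theta,\Theta')$ relative to the product of its marginals is $J=\langle P_\Theta,P_{\Theta'}\rangle_P$, so $\mathbb I(\Theta;\Theta')=\mathbb E\ln J$. Given $(\Theta,\Theta',Q)$, the pmf of $Y$ is $P_\Theta P_{\Theta'}/(PJ)$. By Jensen's inequality,
$$\mathbb E\left[\ln\frac{P(Y)}{Q(Y)}\,\Big|\,\Theta,\Theta',Q\right]\le\ln\frac{\langle P_\Theta,P_{\Theta'}\rangle_Q}{J}=\sum_j\ln\langle\theta_j,\theta'_j\rangle_{q_j}-\ln J.$$
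Take expectations. ∎

### 3.2 A Variational Characterization

**Definition 3.2 (self-coupling function).** For a task $\theta$ with mean $\mu$, let
$$\Gamma_a(\theta)=\sup\left\{a\,\mathbb E\ln\langle\theta,\theta'\rangle_\mu-\mathbb I(\theta;\theta')\right\},$$
where the supremum is over all joint laws in which $\theta'$ is distributed as $\theta$.

For $B\ge1$, define
$$\kappa=\kappa(B)=\frac{16B}{\ln(1+4B)}\ge4.$$

**Theorem 3.3 (self-coupling bounds).** *For all positive integers $a,n$, if $\theta\le B\mu$ almost surely and $n\ge\kappa a$, then*
$$G_a(\theta)\le\Gamma_a(\theta)\le G_n(\theta).$$

The first inequality is Lemma 3.1 with $\theta_j=\theta$ and $q_j=\mu$. The second is proved in Appendix A.

The order of $\kappa$ is optimal. For an integer $B\geq2$, let $\theta$ choose one of $B$ symbols uniformly, emit that symbol with probability $\epsilon$, and otherwise emit a blank. The coupling $\theta'=\theta$ gives $\Gamma_a\ge a\ln(1+\epsilon(B-1))-\ln B$, whereas $G_n\le n\mathbb I(X_1;\theta)=n\epsilon\ln B$. Letting $a\to\infty$ and then $\epsilon\to0$ shows that no factor below $(B-1)/\ln B$ works.

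## 4 Meta-Learning from a Corpus

### 4.1 Data Generating Process

Tasks $\theta_1,\theta_2,\dots$ are iid given $\psi$, and the tokens $X^{(m)}_t$ of document $m$ are drawn iid from $\theta_m$. Let $H_{M,T}$ consist of the first $T$ tokens of the first $M$ documents. The posterior predictive minimizes log-loss, so the chain rule gives the optimal error
$$\mathbb L_{M,T}=\frac{\mathbb H(H_{M,T})}{MT}.$$
The irreducible error is the same for all $M,T$. Comparing these losses therefore amounts to comparing estimation errors.

A task is *$B$-bounded* if there is a fixed function $\lambda$ such that $\lambda(x)\le\theta(x)\le B\lambda(x)$ almost surely for all $x$. This property survives conditioning, and every conditional mean of $\theta$ obeys the same bounds. In particular, $\theta\le B\mu$. We ignore symbols with $\lambda(x)=0$.

The corpus $H_{M,T}$ is a reading of a list of $a=MT$ tasks in which each document's task appears $T$ times. We prove the upper bound for arbitrary lists.

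### 4.2 Achievable Exchange Rate

In this subsection, $\Theta=(\theta_1,\dots,\theta_a)$ is any list of $B$-bounded tasks, with reading $Y$ and replica $\Theta'$. Let $X_j$ be a fresh token from $\theta_j$. We write $\operatorname{avg}_j$ for the average over $j\le a$, and $\bar G_n=\operatorname{avg}_jG_n(\theta_j)$.

**Lemma 4.1 (total correlation bound).** *If $n\ge\kappa a$, then $\mathrm{TC}(Y)\le\bar G_n$.*

*Proof.* With $\mu_j=\mathbb E\theta_j$,
$$\mathrm{TC}(Y)\overset{(a)}{\le}\sum_j\mathbb E\ln\langle\theta_j,\theta_j'\rangle_{\mu_j}-\mathbb I(\Theta;\Theta')\overset{(b)}{\le}\operatorname{avg}_j\Gamma_a(\theta_j)\overset{(c)}{\le}\bar G_n.$$
Here $(a)$ is Lemma 3.1, $(b)$ uses $\mathbb I(\Theta;\Theta')\ge\mathbb I(\theta_j;\theta_j')$ for every $j$, and $(c)$ is Theorem 3.3. ∎

This compares total savings. We next compare savings per token.

**Lemma 4.2 (per-token bound).** *If $n\ge2\kappa a$, then*
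$$\operatorname{avg}_j\mathbb I(X_j;Y)\le\left(1+\frac{16\kappa^2a}{n}\right)\frac{\bar G_n}{n}.$$

*Proof.* Let $r=\lfloor n/(2\kappa a)\rfloor\ge n/(4\kappa a)$ and $b=ra$. Fix $j$. Let $D$ consist of $b$ fresh tokens from $\theta_j$, and let $Y^1,\dots,Y^r$ be fresh readings. Since $\mathbb H(D|Y)\le b\,\mathbb H(X_j|Y)$,
$$b\,\mathbb I(X_j;Y)\le G_b(\theta_j)+\mathbb I(D;Y).$$
Regard $(D,Y^1,\dots,Y^r)$ as a reading with $2b$ tokens. Then
$$r\,\mathbb I(D;Y)\overset{(a)}{\le}\mathrm{TC}(D,Y^1,\dots,Y^r)\overset{(b)}{\le}\tfrac12\left(G_n(\theta_j)+\bar G_n\right).$$
For $(a)$, the joint entropy is at most $\mathbb H(D)+r\mathbb H(Y|D)$, while the token entropies sum to at least $\mathbb H(D)+r\mathbb H(Y)$. Step $(b)$ is Lemma 4.1, since $n\ge2\kappa b$. Averaging over $j$ and using $\bar G_b/b\le\bar G_n/n$ gives
$$\operatorname{avg}_j\mathbb I(X_j;Y)\le\frac{\bar G_b}{b}+\frac{\bar G_n}{rb}\le\left(1+\frac{n}{r^2a}\right)\frac{\bar G_n}{n}.$$
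The lower bound on $r$ completes the proof. ∎

The remaining factor cannot be removed merely by increasing $n$, because $\bar G_n/n$ may have reached a plateau. Instead, we apply Lemma 4.2 after conditioning on the replica. The loss is then proportional to the benefit of a second reading, and that benefit pays for it.

Let $\tilde Y$ be a fresh reading, and define
$$\ell=\frac{\mathbb H(Y)}a,\qquad \ell_1=\operatorname{avg}_j\mathbb H(X_j|Y),\qquad \ell_2=\operatorname{avg}_j\mathbb H(X_j|Y,\tilde Y),\qquad \ell'=\operatorname{avg}_j\mathbb H(X_j|\Theta').$$
Since $\mathbb H(Y)=\sum_j\mathbb H(X_j|Y_{1:j-1})$, we have $\ell\ge\ell_1\ge\ell_2$. Let $\delta=\ell_1-\ell_2$. Appendix B proves the following bounds.

**Lemma 4.3 (rate and distortion of the replica).**
$$\mathbb I(\Theta;\Theta')\le a(\ell-\ell_1+8B\delta),\qquad 0\le\ell'-\ell_1\le(8+2\ln B)\delta.$$

Define
$$\rho(B)=8B+32\kappa(B)^2(9+2\ln B),$$
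which is $O(B^2/\ln B)$ for $B\geq 2$.

**Theorem 4.4 (Main Result).** *Let $\theta_1,\dots,\theta_a$ be $B$-bounded tasks with any joint law, and let $D_j$ consist of $n$ fresh tokens from $\theta_j$. If $n\ge\rho(B)a$, then*
$$\operatorname{avg}_j\frac{\mathbb H(D_j)}{n}\le\frac{\mathbb H(Y)}{a}.$$
*In particular, for all $M,T$ and every process of Section 4.1 with $B$-bounded tasks,*
$$n\ge\rho(B)MT\quad\Longrightarrow\quad\mathbb L_{1,n}\le\mathbb L_{M,T}.$$

*Proof.* Let $Z$ consist of two fresh readings, and let $\epsilon=32\kappa^2a/n$. Given $\Theta'$, the tasks are still $B$-bounded, and $Z$ is a reading of the doubled list $(\Theta,\Theta)$. Hence
$$\ell'-\ell_2\overset{(a)}{\le}\operatorname{avg}_j\mathbb I(X_j;Z|\Theta')\overset{(b)}{\le}(1+\epsilon)\left(\ell'-\operatorname{avg}_j\frac{\mathbb H(D_j|\Theta')}{n}\right).$$
Step $(a)$ uses $\mathbb H(X_j|Z,\Theta')\le\mathbb H(X_j|Z)$. Step $(b)$ is Lemma 4.2 under each conditional law, which applies because $n\ge4\kappa a$. Since $\ell'\ge\ell_2$, rearranging gives
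$$\operatorname{avg}_j\frac{\mathbb H(D_j|\Theta')}n\le\ell_2+\epsilon(\ell'-\ell_2).$$
Therefore,
$$\begin{aligned}
\operatorname{avg}_j\frac{\mathbb H(D_j)}n
&\overset{(c)}{\le}\frac{\mathbb I(\Theta;\Theta')}{n}+\ell_2+\epsilon(\ell'-\ell_2)\\
&\overset{(d)}{\le}\frac an(\ell-\ell_1)+\ell_2+\frac{a\rho(B)}{n}\,\delta\\
&\le\frac an(\ell-\ell_1)+\ell_1\ \le\ \ell,
\end{aligned}$$
where $(c)$ uses $\mathbb I(D_j;\Theta')\le\mathbb I(\Theta;\Theta')$ and $(d)$ is Lemma 4.3. For a corpus, all tasks have the same marginal law, so the left side is $\mathbb L_{1,n}$. ∎

To obtain (1), take $\theta_j$ to be the output law of channel $j$ given $S$, and subtract $\operatorname{avg}_j\mathbb H(Y_j|S)$ from both sides.

### 4.3 Lower Bounds

The following two results are proved in Appendix C.

**Theorem 4.5 (exchange rate lower bound).** *For all positive integers $k,M,T,n$ with $M\ge2$, if*
$$n-1<\frac{2^k-1}{128\,k\ln2}\,(M-1)T,$$
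*then some process of Section 4.1 with $(2^k+1)$-bounded tasks has $\mathbb L_{M,T}<\mathbb L_{1,n}$. Consequently, $\rho^*(B)\ge B/(640\ln B)$ for $B\ge3$.*

The construction is linear regression over $\mathbb F_2$, in which each document uses either a shared matrix or its transpose. Two examples from one document are almost independent. Examples of the matrix and of its transpose satisfy a parity check. Thus the differences between documents can make a corpus easier to predict.

**Theorem 4.6 (both hypotheses are needed).** *For every positive integer $n$, the following exist on a vocabulary of three symbols:*

1. *a process of Section 4.1 with $\mathbb L_{2,1}<\mathbb L_{1,n}$;*
2. *a length $T$ and a process with autoregressive documents, with all next-token probabilities in $[1/4,1/2]$, such that $\mathbb L_{2,T}<\mathbb L_{1,nT}$.*

### 4.4 Mixture of Transformers

Suppose each document is a sequence of examples. An example consists of an input window, drawn independently from a fixed distribution, and a label sampled from the document's transformer. We treat each example as one token.

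The transformers of Jeon et al. (2024) clip their output logits to Euclidean norm at most $1$. For two such vectors $v,v'$, the softmax $\sigma$ satisfies
$$\ln\frac{\sigma(v)_x}{\sigma(v')_x}\le\max_y\left[(v-v')_x-(v-v')_y\right]\le2\sqrt2<\ln17.$$

**Corollary 4.7 (transformer exchange rate).** *For any prior over such transformers, $\mathbb L_{1,n}\le\mathbb L_{M,T}$ whenever $n\ge\rho(17)MT$.*

The constant is large, just under $2\times10^6$, and we have not optimized it. It does not depend on the depth, width, window length, vocabulary or number of mixture components.

### 4.5 In-context Learning

After pretraining, the optimal error on a new prompt of length $\tau$ is $\mathbb L_{M,T,\tau}=\mathbb H(X^{(M+1)}_{1:\tau}|H_{M,T})/\tau$.

**Corollary 4.8 (context in place of pretraining).** *For all positive integers $M,T,\tau,s$, if tasks are $B$-bounded and $n\ge\rho(B)(MT+s\tau)$, then*
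$$\mathbb L_{1,n}\le\mathbb L_{M,T,\tau}+\frac{MT}{MT+s\tau}\left(\mathbb L_{M,T}-\mathbb L_{M,T,\tau}\right).$$

*Proof.* Append $s$ new documents of length $\tau$ to the corpus. The result has entropy at most $MT\,\mathbb L_{M,T}+s\tau\,\mathbb L_{M,T,\tau}$. Apply Theorem 4.4. ∎

### 4.6 Discussion of Results

With bounded logits and independent examples, the statistical advantage of pretraining over a long context is at most a constant factor in tokens. Corollary 4.8 extends this to the pretrained learner's error on new prompts. For $\tau\le MT$ and $\eta\in(0,1)$, a context of $O(\rho(B)MT/\eta)$ tokens recovers all but a fraction $\eta$ of any improvement from $\mathbb L_{M,T}$ to $\mathbb L_{M,T,\tau}$. Both learners here are Bayes-optimal for the same prior, and we make no claim about computation.

Dependence within documents changes the conclusion. The error decomposition of Jeon et al. (2024) holds for every autoregressive process. By Theorem 4.6, no finite exchange rate holds in that generality, even with bounded next-token logits.

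## 5 Conclusion

One long document can be harder to predict than a much smaller corpus. For conditionally iid tokens, the extra length it needs is a factor polynomial in $B$, uniformly over priors and vocabularies. The exponent lies between $1$ and $2$, and determining it remains open. It is also open whether a finite exchange rate holds for stationary documents with bounded logits and bounded Markov order.

## A Learning from a Single Document

Restrict the vocabulary $\mathcal V$ to the support of $\mu$. Fix $0<c\le\kappa^{-1/2}$, and write $p_c=(1-c)\mu+cp$ for a pmf $p$. We use the convention $\ln0=-\infty$.

**Lemma A.1 (one-token inequality).** *There are positive semidefinite matrices $(R_x)_{x\in\mathcal V}$ with $\sum_x\mu(x)R_x=\operatorname{diag}(\mu)$ such that, for every pmf $p\le B\mu$ and every positive semidefinite $A$,*
$$\sum_xp(x)\ln\operatorname{tr}(AR_x)\ge\ln\left(p_c^\top Ap_c\right).$$

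*Proof.* We first establish two scalar inequalities:
$$\ln\left(1+y+\frac{\kappa y^2}8\right)\ge y-\frac{\kappa y^2}{16B}\qquad(y\in\mathbb R),\tag{2}$$
$$2\sqrt{t^2+v}-2-\frac v2\ge\ln t^2\qquad(t\ge0,\ 0\le v\le1).\tag{3}$$

For (2), let $y_0=\ln(1+4B)=16B/\kappa$. If $y\ge y_0$, the right side is nonpositive and the left side is positive. The function $(e^y-1-y)/y^2=\int_0^1(1-s)e^{sy}ds$ is increasing, so for $y\le y_0$,
$$\frac{e^y-1-y}{y^2}\le\frac{e^{y_0}-1-y_0}{y_0^2}\le\frac{e^{y_0}-1}{2y_0}=\frac\kappa8.$$
The second step compares power series termwise. Thus the left side of (2) is at least $y$ in this range.

The left side of (3) is concave in $v$, so it suffices to check the endpoints. The case $v=0$ is $\ln t\le t-1$. For $v=1$, combine $\sqrt{t^2+1}\ge(4t+3)/5$ with $\ln t\le\frac45t-1+\ln\frac54\le\frac45t-\frac34$.

Now, for $f:\mathcal V\to\mathbb R^d$, set $\bar f=\sum_x\mu(x)f(x)$, $z=f-\bar f$ and $v=\frac12\sum_x\mu(x)\|z(x)\|^2$. Define
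$$Q_x(f)=\|\bar f+cz(x)\|^2+\left(\tfrac12-c^2\right)\|z(x)\|^2+v.$$
For scalar $f$, this is a nonnegative quadratic form, and we let $R_x$ be its matrix. Since
$$\sum_x\mu(x)Q_x(f)=\|\bar f\|^2+2v=\sum_x\mu(x)\|f(x)\|^2,$$
we have $\sum_x\mu(x)R_x=\operatorname{diag}(\mu)$.

Write $A$ as the Gram matrix of a vector-valued $f$. Then $\operatorname{tr}(AR_x)=Q_x(f)$ and $p_c^\top Ap_c=t^2$, where $t=\|\bar f+c\sum_xp(x)z(x)\|$. The case $f=0$ is trivial. Otherwise, rescale $f$ so that $\|\bar f\|^2+v=1$. Let
$$y(x)=2\sqrt{\|\bar f+cz(x)\|^2+v}-2.$$
The triangle inequality gives $|y(x)|\le2c\|z(x)\|$. Hence
$$Q_x(f)\ge\left(1+\frac{y(x)}2\right)^2+\left(\frac12-c^2\right)\frac{y(x)^2}{4c^2}\ge1+y(x)+\frac{\kappa y(x)^2}8.$$
It follows that
$$\sum_xp(x)\ln Q_x(f)\overset{(a)}{\ge}\sum_xp(x)\left(y(x)-\frac{\|z(x)\|^2}{4B}\right)\overset{(b)}{\ge}2\sqrt{t^2+v}-2-\frac v2\overset{(c)}{\ge}\ln t^2.$$
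Step $(a)$ uses (2) and $\kappa c^2\le1$. Step $(b)$ uses convexity of the Euclidean norm and $p\le B\mu$. Step $(c)$ is (3). ∎

**Lemma A.2 (tensorization).** *For every $F:\mathcal V^n\to\mathbb R$, there is $W:\mathcal V^n\to[0,\infty)$ with $\mathbb E_{\mu^{\otimes n}}W=\mathbb E_{\mu^{\otimes n}}F^2$ such that, for every pmf $p\le B\mu$,*
$$\mathbb E_{p^{\otimes n}}\ln W\ge\ln\left[\left(\mathbb E_{p_c^{\otimes n}}F\right)^2\right].$$

*Proof.* View $F$ as a vector and let $W(x_{1:n})=F^\top(R_{x_1}\otimes\cdots\otimes R_{x_n})F$. The identity follows from $\sum_x\mu(x)R_x=\operatorname{diag}(\mu)$.

Fix all tensor factors but one to be positive semidefinite matrices. The expression is then linear in the remaining factor $R$, and nonnegative when $R\succeq0$. It therefore equals $\operatorname{tr}(AR)$ for some $A\succeq0$. By Lemma A.1, we can replace each $R_{x_i}$ in turn by $p_cp_c^\top$ without increasing the expected logarithm. After $n$ replacements, we obtain the right side. ∎

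*Proof of the second inequality of Theorem 3.3.* Take $c^2=a/n$, and define
$$K(p,p')=\langle p_c,p'_c\rangle_\mu^n=\left(1-c^2+c^2\langle p,p'\rangle_\mu\right)^n.$$
This kernel is continuous and strictly positive. Concavity of the logarithm gives $\ln K(p,p')\ge a\ln\langle p,p'\rangle_\mu$. It therefore suffices to show that every self-coupling satisfies
$$\mathbb E\ln K(\theta,\theta')-\mathbb I(\theta;\theta')\le G_n(\theta).\tag{4}$$

First suppose that $\theta$ takes finitely many values $p^i$, with probabilities $\nu_i>0$. Write $K_{ij}=K(p^i,p^j)$. The function
$$\tfrac12\sum_{i,j}\nu_i\nu_jK_{ij}w_iw_j-\sum_i\nu_i\ln w_i$$
tends to infinity at the boundary of the positive orthant and at infinity. It thus has a minimizer $w$, which satisfies
$$w_i\sum_j\nu_jw_jK_{ij}=1\quad\text{for all }i.$$
In particular, $\nu_i\nu_jw_iw_jK_{ij}$ is a pmf on pairs. The KL divergence from the law of $(\theta,\theta')$ to this pmf is nonnegative, which gives
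$$\mathbb E\ln K(\theta,\theta')-\mathbb I(\theta;\theta')\le-2\sum_i\nu_i\ln w_i.$$

Let $F(x_{1:n})=\sum_j\nu_jw_j\prod_{t=1}^n p_c^j(x_t)/\mu(x_t)$. The equations for $w$ give
$$\mathbb E_{\mu^{\otimes n}}F^2=1,\qquad \mathbb E_{(p^i_c)^{\otimes n}}F=1/w_i.$$
Take $W$ from Lemma A.2. Then $W\mu^{\otimes n}$ is a pmf, whose expected log-loss on $X_{1:n}$ is at least $\mathbb H(X_{1:n})$. Hence
$$G_n(\theta)\ge\mathbb E\ln W(X_{1:n})\ge-2\sum_i\nu_i\ln w_i,$$
which proves (4).

For general $\theta$, partition the simplex into finitely many cells of small diameter, and replace $\theta$ and $\theta'$ by their conditional means in their respective cells. This preserves $\mu$ and the bound $\theta\le B\mu$, and it does not increase $\mathbb I(\theta;\theta')$. As the diameter tends to zero, $\mathbb E\ln K$ and $G_n$ converge by continuity. ∎

## B Meta-Learning from a Corpus

*Proof of Lemma 4.3.* Fix $j$, and let
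$$p=\mathbb E[\theta_j|Y],\qquad\tilde p=\mathbb E[\theta_j|\tilde Y],\qquad\bar p=\mathbb E[\theta_j|Y,\tilde Y].$$
These pmfs and $\theta_j$ are all within a factor $B$ of one another. Let $\delta_j=\mathbb E\,\mathbf d_{\rm KL}(\bar p\|p)=\mathbb I(X_j;\tilde Y|Y)$, so that $\operatorname{avg}_j\delta_j=\delta$. KL divergence dominates squared Hellinger distance. By symmetry and the triangle inequality,
$$\mathbb E\|\sqrt p-\sqrt{\tilde p}\|_2^2\le4\,\mathbb E\|\sqrt{\bar p}-\sqrt p\|_2^2\le4\delta_j.\tag{5}$$

For the rate,
$$\begin{aligned}
\mathbb E\ln\langle\theta_j,\theta'_j\rangle_{\tilde p}
&\overset{(a)}{\le}\mathbb E\sum_x\theta_j(x)\left(\frac{p(x)}{\tilde p(x)}-1\right)\\
&\overset{(b)}{=}\frac12\,\mathbb E\sum_x\theta_j(x)\frac{(p(x)-\tilde p(x))^2}{p(x)\tilde p(x)}\\
&\overset{(c)}{\le}2B\,\mathbb E\|\sqrt p-\sqrt{\tilde p}\|_2^2\ \le\ 8B\delta_j.
\end{aligned}$$
Step $(a)$ uses $\ln u\le u-1$ and $\mathbb E[\theta_j'|\Theta,Y,\tilde Y]=p$. Step $(b)$ averages over the exchange of $Y$ and $\tilde Y$. Step $(c)$ uses $\theta_j\le B\min(p,\tilde p)$ and $(\sqrt p+\sqrt{\tilde p})^2\le4\max(p,\tilde p)$.

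Also, $\mathbb E\ln\tilde p(Y_j)=-\mathbb H(X_j|Y)$. Lemma 3.1 with $q_j=\mathbb E[\theta_j|\tilde Y]$ now gives the first claim.

For the distortion,
$$\begin{aligned}
\mathbb H(X_j|\Theta')-\mathbb H(X_j|Y)
&\overset{(d)}{=}\mathbb E\,\mathbf d_{\rm KL}\left(p\,\|\,\mathbb E[p|\Theta']\right)\\
&\overset{(e)}{=}\mathbb E\,\mathbf d_{\rm KL}\left(p\,\|\,\mathbb E[\tilde p|\Theta]\right)\\
&\overset{(f)}{\le}\mathbb E\,\mathbf d_{\rm KL}(p\|\tilde p)=\frac12\,\mathbb E\sum_x(p(x)-\tilde p(x))\ln\frac{p(x)}{\tilde p(x)}.
\end{aligned}$$
Step $(d)$ uses $X_j\perp\Theta'|Y$, and it shows that the difference is nonnegative. Step $(e)$ uses that $(Y,\Theta')$ and $(Y,\Theta)$ have the same law. Step $(f)$ uses convexity and the independence of $p,\tilde p$ given $\Theta$.

For $1<s\le\sqrt B$,
$$(s^2-1)\ln s^2=(s-1)^2\left(2\ln s+\frac{4\ln s}{s-1}\right)\le(4+\ln B)(s-1)^2.$$
The sum over $x$ is therefore at most $(4+\ln B)\|\sqrt p-\sqrt{\tilde p}\|_2^2$. Apply (5) and average over $j$. ∎

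## C Lower Bounds

In a process of Section 4.1, every token has the same entropy $h$. Thus
$$\mathbb L_{M,T}=h-\frac{\mathrm{TC}(H_{M,T})}{MT},\qquad\mathbb L_{1,n}=h-\frac{G_n}{n}.$$

*Proof of Theorem 4.5.* Let $\psi$ be a uniform $k\times k$ matrix over $\mathbb F_2$. Each document sets $A_m=\psi$ or $A_m=\psi^\top$ by a fair coin flip. A token is a pair $(x,z)$, where $x$ is a uniform nonzero vector. With probability $1/2$ the label is $z=A_mx$, and otherwise it is uniform. The tasks are $(2^k+1)$-bounded, and each token is marginally uniform.

Take two tokens $(x,z),(x',z')$ from one document. If $x\ne x'$, these vectors are linearly independent, so $z,z'$ are independent and uniform. The mutual information between the tokens is therefore
$$\mathbb I(z;z'|x,x')\le\frac{k\ln2}{2^k-1}.$$

Now take the tokens from different documents, and consider the event $x'\cdot z=x\cdot z'$. It has probability $1/2$ under the product of the marginals. Under the joint law, there are three cases:

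- If either label is noise, its probability is $1/2$.
- If both labels are clean and the coins agree, it says that a linear form in $\psi$ vanishes. Its probability is then at least $1/2$.
- If both labels are clean and the coins disagree, it is certain.

The last case has probability $1/8$, so the event has probability at least $9/16$. By Pinsker's inequality, the mutual information between the tokens is at least $1/128$.

Finally, replace each token independently by a blank with probability $1-\epsilon$. This preserves boundedness. The new total correlation is the expected total correlation of the retained tokens. It equals $\epsilon^2$ times the sum of the original pairwise mutual informations, plus $O(\epsilon^3)$. Hence
$$\frac{\mathrm{TC}(H_{M,T})}{MT}-\frac{G_n}n\ge\frac{\epsilon^2}{2}\left(\frac{(M-1)T}{128}-\frac{(n-1)k\ln2}{2^k-1}\right)-O(\epsilon^3),$$
which is positive for small $\epsilon$.

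For $B\ge3$, take $k=\lfloor\log_2(B-1)\rfloor$. Then $2^k-1\ge B/5$ and $k\ln2\le\ln B$. Letting $M\to\infty$ gives the bound on $\rho^*(B)$. ∎

*Proof of Theorem 4.6.* For part 1, use the vocabulary $\{0,1,*\}$ and let $u\to0$ with $n$ fixed. With probability $1-u^2$, let $\psi=0$, in which case every task is $(\frac12,\frac12,0)$. Otherwise, let $\psi=1$, in which case each task is $(1,0,0)$ or $(\frac{1-u}2,\frac{1-u}2,u)$ with equal probability. The mean task is
$$\mu=\left(\tfrac12+O(u^2),\ \tfrac12+O(u^2),\ \tfrac{u^3}2\right).$$

Let $Y_1,Y_2$ come from different documents. Given $Y_1=*$, the law of $Y_2$ tends to $(\frac34,\frac14,0)$. Thus $\mathbb I(Y_1;Y_2)\ge cu^3$ for some $c>0$ and all small $u$.

Let $P$ be the law of one document of length $n$, and let $Q=\mu^{\otimes n}$. Then $G_n$ is the sum over strings of $P\ln(P/Q)-P+Q$, and each term is at most $(P-Q)^2/Q$.

- On strings with no star, both $P$ and $Q$ equal $2^{-n}+O(u^2)$. These contribute $O(u^4)$.
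- On strings with one star, both equal $2^{-n}u^3(1+O(u))$. These contribute $O(u^5)$.
- On all other strings, both are $O(u^4)$, and $\ln(1/Q)=O(\ln(1/u))$. These contribute $O(u^4\ln(1/u))$.

Therefore $G_n/n<\mathbb I(Y_1;Y_2)/2$ for small $u$, which proves part 1.

For part 2, fix such a $u$. Replace each symbol by a block of $T$ independent noisy copies. Each copy equals the symbol with probability $1/2$ and each other symbol with probability $1/4$. Given the task and the preceding tokens, every next-token probability lies in $[1/4,1/2]$.

Let $h_T$ be the entropy of a block, and let $I_T$ be the mutual information between the first blocks of two documents. By data processing, the total correlation among $n$ blocks of one document is at most $G_n$. Hence
$$T\,\mathbb L_{2,T}=h_T-\frac{I_T}2,\qquad T\,\mathbb L_{1,nT}\ge h_T-\frac{G_n}n.$$
As $T\to\infty$, plurality vote recovers each symbol from its block with probability tending to one, so $I_T\to\mathbb I(Y_1;Y_2)$. The strict inequality follows for large $T$. ∎
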